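# Detecting Inventory Inaccuracies Without a Demand Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms that detect phantom inventory from sales data owe their guarantees to a model of demand, typically a low-rank Poisson matrix observed uniformly at random. We show that once the law of the anomalies is specified, no demand model is needed. Take one unlabeled snapshot of $N$ store-SKU pairs, arbitrary demand, and any $K$ detectors, each an arbitrary function of the whole snapshot. Let $\delta=\log(KN)/\sqrt N$. We estimate the realized cost of every detector on that same snapshot to within $\epsilon$, except with probability $O(\delta/\epsilon^4)$. We also combine the detectors, with regret $O(\sqrt\delta)$ for fixed audit costs and $O(\delta)$ for squared error. A lower bound of order $\min\{1,\log K/\sqrt N\}$ shows that these tasks are feasible in general exactly when $\log K=o(\sqrt N)$. One consequence is a polynomial-time detector that, on every demand matrix, asymptotically matches every detector with a given polynomial running time.

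**Keywords:** phantom inventory, anomaly detection, unsupervised model selection, universal denoising

## 1. Introduction

A retailer holds one week of sales for $N$ store-SKU pairs. At some of them the product has vanished from the shelf while the records say it is there. Several detectors propose lists of shelves to inspect: one fits a low-rank matrix, one uses each product's history, and one is a vendor's black box. What will each list cost, and which should be used? Three natural approaches fall short.

1. **Collect labels.** This takes the manual counts that the detectors were meant to replace.
2. **Trust a demand model.** The resulting guarantee says nothing when the model is wrong.
3. **Plant artificial anomalies and count how many are caught.** This measures the detector on altered data. Take a detector that flags every zero when the number of zeros is even, and nothing otherwise. One planted zero reverses its behavior.

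**Model-Based Detection:** Farias, Li and Peng (2020), henceforth FLP, develop the second approach. For an $n\times m$ matrix with $m\le n$, they come within $O(\log^{1.5}m/\sqrt m)$ of an oracle that knows expected demand. They assume Poisson sales, a bounded, incoherent, well-conditioned low-rank mean, and uniformly random observed entries. They note that their own retail data violate the last assumption, and they leave the use of longitudinal data open. We ask how much of this structure is needed to make full use of one snapshot.

**This Paper:** We keep a model of the anomalies and drop the model of demand. There are three contributions.

1. **Evaluation without labels.**

   *Theorem 1 (Informal). From the snapshot alone, one can compute anomaly probabilities that reproduce the realized cost of any $K$ detectors on that snapshot, provided $\log K\ll\sqrt N$.*

   The detectors need not be stable in any sense.

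2. **Matching the best detector.**

   *Theorem 2 (Informal). For every demand matrix, one can match the best of any $K$ detectors up to $O(\sqrt{\log(KN)}/N^{1/4})$ in expected cost, and up to $O(\log(KN)/\sqrt N)$ in squared error.*

   For an $n\times n$ matrix and polynomially many detectors, the first bound is $O(\sqrt{\log n/n})$, which is below FLP's regret bound.

3. **A sharp threshold.**

   *Proposition 2 (Informal). Both tasks become impossible once $\log K$ is of order $\sqrt N$, even for binary sales and total stock-outs.*

Section 2 gives the model and results, and Section 3 the algorithm. Section 4 sketches the proofs and Section 5 concludes. Complete proofs are in the appendices.

### 1.1 Related Literature

**Inventory Inaccuracies and Matrix Anomaly Detection:** DeHoratius and Raman (2008) document how common record errors are. Guarantees for matrix methods have been extended to Poisson noise (McRae and Davenport 2019), to outliers with random signs (Chen et al. 2021), and to some non-uniform sampling patterns (Foucart et al. 2019). All of these assume low-rank structure. Planting faults to assess a detector goes back to Mills (1972), and is used as a selection heuristic by Goswami et al. (2023).

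**Universal Denoising and Risk Estimation:** Weissman et al. (2005) invert a known channel to estimate a denoiser's loss without bias, and thereby compete with sliding-window rules on every clean sequence. Our unbiasedness condition comes from this idea.

The closest work is Ordentlich (2013), who asks whether one can match the better of two *arbitrary* denoisers. He shows that unbiased loss estimation can fail. He then obtains vanishing excess expected loss for the binary symmetric channel by adding a small randomization. We use his idea that a small perturbation of the data goes unnoticed. For Gaussian means, Bellec and Zhang (2021) control unbiased risk estimates under smoothness conditions, and Oliveira et al. (2024) treat arbitrary estimators at an inflated noise level. We know of no earlier consistent estimate of the realized loss of an arbitrary procedure on the unperturbed data.

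| | Demand | Anomaly law | Benchmark | Cost regret |
|---|---|---|---|---|
| FLP | low-rank Poisson | parametric, estimated | oracle knowing the mean | $\log^{1.5}m/\sqrt m$ |
| Ordentlich (2013) | any binary sequence | known bit flips | any two procedures | $o(1)$ |
| This paper | arbitrary | known, admits a probe | any $K$ procedures | $\sqrt{\log(KN)}/N^{1/4}$ |

Our two update rules are borrowed. One is the multicalibration update of Hébert-Johnson et al. (2018), used for decisions as in Gopalan et al. (2023). The other is the Prod update (Cesa-Bianchi et al. 2007, Gaillard et al. 2014) with fixed share (Herbster and Warmuth 1998). What is new is a way to run them without labels so that their guarantees hold on the observed snapshot.

**Notation:** For $a,b\in\mathbb R^\Omega$, write $\langle a,b\rangle=N^{-1}\sum_e a_eb_e$ and $\|a\|^2=\langle a,a\rangle$. Products of vectors are entrywise. TV is the total variation distance between laws. The letter $C$ denotes a quantity bounded by a universal polynomial in the constant $\kappa$ defined below.

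## 2. Model and Main Results

Let $\Omega$ be any set of $N\ge4$ store-SKU pairs. Each $e\in\Omega$ has an unknown *demand state* $y_e$, a hidden *label* $B_e\in[0,1]$, and an observed *record* $X_e$ in a countable set. The pairs $(B_e,X_e)$ are independent, with laws $P_{y_e}$ from a known family. Let $Q_y$ be the law of the record under $P_y$. Unless stated otherwise, $B_e\sim\mathrm{Bernoulli}(p)$ indicates an anomaly.

**Assumptions on Demand:** There are none linking different entries. Our bounds hold for every vector $y=(y_e)$. By conditioning, $y$ may be random with any dependence, and $\Omega$ may depend on $y$.

**Assumptions on the Anomalies:** We require a *probe*. This is a known random map from a record $x$ to a new record $\tilde x$ and a weight $W$, with $|W|\le\kappa$ for some $\kappa\ge1$. For every state $y$, when applied to the record of $(B,X)\sim P_y$, it must satisfy:

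- **(Unbiasedness)** $\mathbb E[W h(\tilde X)]=\mathbb E[B\,h(X)]$ for every bounded $h$.
- **(Plausibility)** The law $\tilde Q_y$ of $\tilde X$ satisfies $\tilde Q_y\le\kappa Q_y$.

A probe imitates an anomaly without knowing whether the record already contains one. The usual models have probes.

**Proposition 1.** *A probe exists in each of the following models.*

*(a) Daily records. The state $y$ is any vector of daily sales. An anomaly erases all sales after a random day, which has any known law. Here $\kappa=1/p$. Total stock-outs, $X=(1-B)y$, are a special case.*

*(b) Totals. The state $y$ is any count. An anomaly replaces it by $\mathrm{Binomial}(y,U)$ with $U$ uniform on $[0,1]$. Here $\kappa=1/p$.*

*(c) FLP's phantom inventory model. The state $y\in[0,L]$ is a rate and $p<1/2$. Sales are $\mathrm{Poisson}(y)$, or $\mathrm{Poisson}(\alpha y)$ under an anomaly, where $\alpha\in[0,1]$ has any known law. Here $\kappa=\max\{2e^L,(1-2p)^{-1}\}$.*

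*(d) No anomaly model. Sales are $\mathrm{Poisson}(y)$ with $y\in[0,L]$ and $L\ge1$. The label is $B=(y/L)\mathbf 1\{X<x_0\}$ for an integer $x_0$. Here $\kappa=\max\{L+1,x_0\}$.*

*Moreover, suppose there are finitely many states and records, and $Q_y(x)>0$ for all $x,y$. Then either a probe exists, or $\langle a(X),B\rangle$ cannot be estimated consistently, uniformly in $y$, for some rule of the form $a_e(X)=\mathbf 1\{X_e=x\}$.*

### 2.1 The Cost Function

A *detector* is any map from snapshots $x$ to $[0,1]^\Omega$. It may use fixed side information, such as earlier sales. Randomized detectors are handled by fixing their random bits.

As in FLP, a false alarm at $e$ costs $c^0_e\ge0$ and a miss costs $c^1_e\ge0$. We normalize so that $c^0_e+c^1_e\le1$. The realized cost of an audit vector $A$ is
$$\mathrm{cost}(A,B)=\langle c^0A,1-B\rangle+\langle c^1(1-A),B\rangle .$$

When a detector outputs scores, we also use the squared error $\|A-B\|^2$. For binary $B$, this is twice the cost of thresholding the scores at $c$, with $(c^0,c^1)=(c,1-c)$, averaged over $c\in[0,1]$.

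### 2.2 Our Main Results

A *test* is any map $a(x,f)\in[-1,1]^\Omega$ of a snapshot $x$ and a vector $f\in[0,1]^\Omega$. Throughout,
$$\delta=\frac{\log(KN)}{\sqrt N}.$$
Probabilities are over $(B,X)$ and the algorithm's randomness. Our algorithms call each test or detector at most $\sqrt N$ times in expectation.

**Theorem 1.** *Given tests $a_1,\dots,a_K$ and $\epsilon\in(0,1)$, Algorithm 1 outputs $f\in[0,1]^\Omega$ such that, for every $y$,*
$$\mathbb P\Big(\max_k|\langle a_k(X,f),B-f\rangle|>\epsilon\Big)\le \frac{C\delta}{\epsilon^4}.$$

Three consequences follow.

1. The test $c^1(1-A(X))-c^0A(X)$ gives $|\mathrm{cost}(A(X),f)-\mathrm{cost}(A(X),B)|\le\epsilon$. So we learn each detector's realized cost with no audits.
2. Add the same test for the rule that minimizes $\mathrm{cost}(\cdot,f)$. That rule then comes within $2\epsilon$ of the detector that is best in hindsight.
3. In model (d), take $x_0$ of order $\log N$. With probability $1-1/N$, every label equals $y_e/L$. We can therefore estimate the true total sales rate of a set chosen from the data by any rule, with error $o(N)$. Robbins (1988) gives such estimates for rules that treat each entry separately.

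**Theorem 2.** *Given detectors $A_1,\dots,A_K$, Algorithm 1 outputs weights $w$, and hence a mixture $\bar A=\sum_kw_kA_k(X)$, with the following guarantees for every $y$.*

*(a) When run for given costs,*
$$\mathbb E\,\mathrm{cost}(\bar A,B)\le\min_k\mathbb E\,\mathrm{cost}(A_k(X),B)+C\sqrt\delta .$$

*(b) When run for squared error,*
$$\mathbb E\|\bar A-B\|^2\le\min_k\mathbb E\|A_k(X)-B\|^2+C\delta .$$

Since the detectors are unrestricted, the list can be chosen to contain strong benchmarks.

**Corollary 1.** *(a) Fix one of the models (a)–(c) and an exponent $b$. There is a detector with expected polynomial running time and the following property. For every detector $\pi$ running in time at most $(\text{input length})^b$, every $N\ge N_0(\pi)$, and all $\Omega$, $y$ and costs, its expected cost exceeds that of $\pi$ by at most $C\sqrt{\log N}/N^{1/4}$.*

*(b) Let $\Omega\subset[n]\times[m]$ and fix threshold functions $t_e$. There is a detector, not necessarily efficient, that for every $y$ has expected cost within*
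$$C\sqrt{r(n+m)\log(KN)/N}$$
*of that of each $A_k$, and of each rule $\mathbf 1\{M_e\ge t_e(X_e)\}$ with $\mathrm{rank}(M)\le r$.*

In model (c), the posterior odds of an anomaly are nondecreasing in the rate, so FLP's oracle is one of the rules in Corollary 1(b). For a known anomaly law, their rate is thus attainable without incoherence, conditioning or uniform sampling.

The scale $\sqrt N$ cannot be improved.

**Proposition 2.** *Consider total stock-outs with $y\in\{0,1\}^\Omega$ and $p\in(0,1)$. There is $c=c(p)>0$ such that, for all large $N$ and all $K\ge2$, the following hold with $\delta_0=\min\{1,\log K/\sqrt N\}$.*

*(a) There are costs and $K$ detectors such that, for every estimator of their realized costs, some $y$ makes the largest error exceed $c$ with probability at least $c\delta_0$.*

*(b) For each of the two losses in Theorem 2, there are $K$ detectors against which every procedure has regret at least $c\delta_0$ for some $y$.*

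So Theorem 2(b), and the failure probability in Theorem 1 for small fixed $\epsilon$, are optimal up to constants when $K\ge N$. For $2\le K<N$ they are optimal up to a factor $\log N$. For fixed costs we determine the threshold $\log K\asymp\sqrt N$, but not the rate below it.

Some knowledge of the anomaly law is necessary. Under total stock-outs with independent $y_e\sim\mathrm{Bernoulli}(q)$, the law of $X$ reveals only $q(1-p)$. However, any estimate can be plugged in, even one computed from the same snapshot.

**Proposition 3.** *In model (c), let $\alpha$ be nonrandom and let $\theta=(p,\alpha)\in[0,p_0]\times[0,1]$ be unknown, where $p_0<1/2$. For any estimator $\hat\theta(X)$ with values in this set, the regret in Theorem 2(a) can be made at most*
$$C_{L,p_0}(\log N)^{O(1)}\big(\sqrt\delta+\mathbb E|\hat\theta-\theta|\big).$$

In particular, using FLP's estimator of $\theta$ and listing their detector preserves their guarantee, up to logarithms, whenever their assumptions hold.

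## 3. Our Plant-and-Unwind Algorithm

### 3.1 Preliminaries: A Few Probes Go Unnoticed

A *planting step* turns a snapshot $X$ into a snapshot $X'$. We use two kinds.

- A *single step* probes one uniformly random entry $I$, with weight $W$.
- A *batch step* probes each entry independently with probability $\rho$. We set $V_e=W_e/\rho$ if $e$ is probed, and $V_e=0$ otherwise.

Let $\tau=\mathrm{TV}(X,X')$.

**Lemma 1.** *A single step has $\tau\le\sqrt{\kappa/N}$. A batch step has $\tau\le\rho\sqrt{\kappa N}$.*

*Proof.* The ratios $\ell_e=(\tilde Q_{y_e}/Q_{y_e})(X_e)$ are independent, with mean 1 and variance at most $\kappa$. For a single step, the likelihood ratio is $N^{-1}\sum_e\ell_e$, and Cauchy–Schwarz gives the claim. For a batch step, each coordinate has $\chi^2$-divergence at most $\rho^2\kappa$. The total Kullback–Leibler divergence is then at most $N\rho^2\kappa$, and Pinsker's inequality applies. ∎

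### 3.2 Algorithm Overview

The algorithm plants anomalies for a random number of rounds. It then removes them in reverse order, learning from each round as it is removed.

> **Algorithm 1 (Plant-and-Unwind)**
>
> **Input:** a snapshot $X$, a planting step, an update rule, and an initial state $z_0$.
>
> 1. Set $\gamma=N^{-1/2}$. Draw $T$ with $\mathbb P(T=t)=\gamma(1-\gamma)^t$ for $t\ge0$.
> 2. Set $X^0=X$. For $t=1,\dots,T$, obtain $X^t$ from $X^{t-1}$ by a planting step.
> 3. Set $z=z_0$. For $t=T,\dots,1$, update $z$ using $X^t$, $X^{t-1}$, and the probes of step $t$.
>
> **Output:** $z$.

Let $\mathsf F(x)$ be the law of the output on input $x$, and let $Z\sim\mathsf F(X)$ be the actual output. We analyze it through a one-step experiment:

- Obtain $X'$ from $X$ by one planting step.
- Draw $Z'\sim\mathsf F(X')$ with fresh randomness.
- Update $Z'$ using that step, and call the result $Z^+$.

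Given $X'$, the state $Z'$ is independent of $X$ and of the probes.

**Lemma 2.** *We have $\mathrm{TV}((X',Z'),(X,Z))\le\tau$. Moreover, for every function $\Phi(x,z)\in[0,\Lambda]$, which may depend on $y$,*
$$\mathbb E\,\Phi(X',Z')-\mathbb E\,\Phi(X,Z^+)\le(\tau+\gamma)\Lambda .$$

*Proof.* The pairs $(X',Z')$ and $(X,Z)$ arise from $X'$ and $X$ through the same kernel $\mathsf F$. This gives the first claim. Because $T$ is memoryless,
$$\mathsf F(x)=\gamma\,(\text{point mass at }z_0)+(1-\gamma)\,\mathrm{Law}(Z^+\mid X=x).$$
Hence $\mathrm{TV}((X,Z^+),(X,Z))\le\gamma$. The second claim follows from the triangle inequality. ∎

### 3.3 Algorithm Details

**Evaluating Detectors (Theorem 1):** The state is $f\in[0,1]^\Omega$, initially zero. Use batch steps with
$$\rho=\frac{900\,\kappa^3\log(KN)}{\epsilon^2N}.$$
If $\rho>\epsilon/(16\kappa)$, output zero instead. To undo a step that produced $x'$, compute
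$$g_k=\langle a_k(x',f),V-f\rangle$$
and choose $k$ maximizing $|g_k|$. If $|g_k|>\epsilon/2$, replace $f$ by
$$f+\tfrac\epsilon4\,\mathrm{sign}(g_k)\,a_k(x',f),$$
clipped entrywise to $[0,1]$. Otherwise leave $f$ unchanged.

**Combining Detectors (Theorem 2):** The state is a probability vector $w$, initially uniform. Use single steps. Define
$$\bar A(x,w)=\sum_jw_jA_j(x),\qquad d_k(x,w)=\bar A(x,w)-A_k(x).$$
Set $(u,v)=(c^0,c^0+c^1)$ for costs, and $(u,v)=(\bar A,1)$ for squared error. To undo a step that produced $x'$, evaluate these at $(x',w)$ and put
$$r_k=\langle d_k,u\rangle-Wv_I(d_k)_I,\qquad w_k\leftarrow(1-\gamma)\,w_k(1+\eta r_k)+\gamma/K.\tag{1}$$
The step size is $\eta=\min\{\sqrt\delta,1/(4\kappa)\}$ for costs, and $\eta=1/(8\kappa^3)$ for squared error. Since $\sum_kw_kr_k=0$ and $|\eta r_k|\le2\kappa\eta\le1/2$, the state remains a probability vector.

## 4. Proof Sketches

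Lemma 2 says that the last update makes almost no progress on any bounded potential, because the algorithm has nearly the same law before and after it. Each update rule, on the other hand, makes progress whenever its state is bad. So the state is rarely bad.

For Theorem 1, the potential is the squared distance from $f$ to the anomaly probabilities of an oracle that knows $y$. Any test that $f$ fails is exposed by the probes, and the potential then falls by $\epsilon^2/16$. For Theorem 2, the potential is $-\log w_k$, which falls in proportion to the regret against detector $k$. Neither proof compares a detector's outputs on two nearby snapshots, which is why no stability is needed.

For Proposition 2, demand encodes a word of a linear code, and stock-outs erase its bits. The number of erasures fluctuates on the scale $\sqrt N$. With probability of order $\delta_0$, it falls where the snapshot cannot be decoded but $\log_2K$ further parity checks would decode it. Each detector guesses the values of those checks.

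## 5. Conclusion

Given the law of the anomalies, one unlabeled snapshot suffices to evaluate and combine $e^{o(\sqrt N)}$ arbitrary detectors under arbitrary demand, and in general no more. Several questions remain.

- **Exact exponents.** The fixed-cost regret lies between $\delta_0$ and $\sqrt\delta$, up to constants. We also do not know the best power of $\epsilon$ in Theorem 1.
- **Dependent anomalies.** Demand may be arbitrarily dependent, but we use independence of the anomalies.
- **Practice.** We have not optimized constants or run experiments.

## Appendix A. Proof of Theorem 1

If $\rho>\epsilon/(16\kappa)$, then $\delta/\epsilon^4\ge1/(14400\kappa^4)$ and the claim is trivial. Assume $\rho\le\epsilon/(16\kappa)$.

Fix $y$. Let $\beta_e(x)=\mathbb E[B_e\mid X_e=x_e]$, set to zero outside the support. Call $(x,f)$ *bad* if
$$\max_k|\langle a_k(x,f),\beta(x)-f\rangle|>3\epsilon/4 .$$
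We work in the one-step experiment.

**Step 1: The probes measure every test.** The pairs $(X'_e,V_e)$ are independent across $e$, and $Z'$ is independent of $V$ given $X'$. So given $(X',Z')$, the $V_e$ are independent, and the law of $V_e$ depends only on $X'_e$.

Drop the subscript $y_e$. The law of $X'_e$ is $Q'=(1-\rho)Q+\rho\tilde Q$, and plausibility gives
$$(1-\rho)Q\le Q'\le(1+\kappa\rho)Q .$$
By unbiasedness,
$$\mathbb E[V_e\mid X'_e]=\beta_e(X')\,\frac{Q(X'_e)}{Q'(X'_e)},$$
which is within $2\kappa\rho\le\epsilon/8$ of $\beta_e(X')$.

The conditional probability that $e$ was probed is $\rho\tilde Q/Q'\le2\kappa\rho$. Since $|V_e|\le\kappa/\rho$, we get $\mathbb E[V_e^2\mid X'_e]\le2\kappa^3/\rho$. Bernstein's inequality and a union bound now show that the event
$$\mathcal G=\Big\{\max_k|\langle a_k(X',Z'),V-\beta(X')\rangle|\le\epsilon/4\Big\}$$
satisfies
$$\mathbb P(\mathcal G^c)\le2K\exp\Big(-\frac{\epsilon^2\rho N}{300\kappa^3}\Big)\le\frac1N .$$

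**Step 2: Bad states make progress.** Let $\Phi(x,f)=\|f-\beta(x)\|^2\in[0,1]$. On $\mathcal G$, a bad pair $(X',Z')$ triggers an update. Also on $\mathcal G$, any update uses a test with
$$\mathrm{sign}(g_k)\,\langle a_k,\beta(X')-Z'\rangle\ge\epsilon/4 .$$
Clipping does not increase the distance to $\beta(X')$, and $\|a_k\|\le1$. Every update on $\mathcal G$ therefore gives
$$\Phi(X',Z^+)\le\Phi(X',Z')-2(\epsilon/4)^2+(\epsilon/4)^2 .$$
Off $\mathcal G$, the potential rises by at most 1. Hence
$$\frac{\epsilon^2}{16}\,\mathbb P\big((X',Z')\text{ is bad},\ \mathcal G\big)\le\mathbb E\big[\Phi(X',Z')-\Phi(X',Z^+)\big]+\frac1N .\tag{2}$$

**Step 3: Little progress is possible.** The vectors $\beta(X)$ and $\beta(X')$ differ only at probed entries, so
$$\mathbb E|\Phi(X,Z^+)-\Phi(X',Z^+)|\le\rho .$$
By Lemma 2, the right side of (2) is at most $\tau+\gamma+\rho+1/N$. Using the first part of Lemma 2 as well,
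$$\mathbb P\big((X,Z)\text{ is bad}\big)\le\tau+\frac1N+\frac{16}{\epsilon^2}\Big(\tau+\gamma+\rho+\frac1N\Big).$$
By Lemma 1 and $\rho\ge1/N$, each of $\tau,\gamma,\rho,1/N$ is at most $\rho\sqrt{\kappa N}\le C\delta/\epsilon^2$. The probability is thus at most $C\delta/\epsilon^4$.

**Step 4: From $\beta$ to $B$.** Given $(X,Z)$, the labels are independent with means $\beta(X)$. By Hoeffding's inequality,
$$\mathbb P\Big(\max_k|\langle a_k(X,Z),B-\beta(X)\rangle|>\epsilon/4\Big)\le2Ke^{-N\epsilon^2/8}\le\frac1N .$$
The last inequality holds because $\rho\le1$. Together with Step 3, this proves the theorem. ∎

## Appendix B. Proof of Theorem 2 and Its Consequences

### B.1 Proof of Theorem 2

Fix $y$ and $k$. Evaluating $d_k$ and $u$ at $(X,Z)$, define
$$R=\mathbb E\langle d_k,u-vB\rangle,\qquad D=\mathbb E\|d_k\|^2\le1 .$$
For costs, the regret against $A_k$ equals $R$. For squared error it equals $2R-D$, because
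$$\|\bar A-B\|^2-\|A_k-B\|^2=2\langle d_k,\bar A-B\rangle-\|d_k\|^2 .$$
Let $r_k$ be the quantity in (1) for the one-step experiment.

**First moment.** Put $h_e(x)=\int v_e\,(d_k(x,w))_e\,\mathsf F(x)(dw)$. Condition on $I=e$ and on all records other than $X_e$. Unbiasedness gives
$$\mathbb E[Wh_e(X')\mid I=e]=\mathbb E[B_eh_e(X)].$$
Averaging over $e$,
$$\mathbb E\big[Wv_I\,(d_k(X',Z'))_I\big]=\mathbb E\langle d_k(X,Z),vB\rangle .$$
The other term of $r_k$, namely $\langle d_k,u\rangle$, lies in $[-1,1]$. By Lemma 2, its means at $(X',Z')$ and at $(X,Z)$ differ by at most $2\tau$. Thus
$$R\le\mathbb E r_k+2\tau.\tag{3}$$

**Second moment.** Given $I$, plausibility shows that the law of $(X',Z')$ is at most $\kappa$ times the law of $(X,Z)$. Since $r_k^2\le2\|d_k\|^2+2\kappa^2(d_k)_I^2$,
$$\mathbb E r_k^2\le4\kappa^3D.\tag{4}$$

**Potential.** Every state has $w_k\ge\gamma/K$, so $\Phi(w)=-\log w_k$ lies in $[0,\log(K/\gamma)]$. We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $\log(1-\gamma)\ge-2\gamma$. Therefore
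$$\Phi(Z')-\Phi(Z^+)\ge\eta r_k-\eta^2r_k^2-2\gamma .$$
By Lemmas 1 and 2, the left side has mean at most $(\tau+\gamma)\log(K/\gamma)\le C\delta$. With (3) and (4), this gives
$$R\le\eta\,\mathbb E r_k^2+C\delta/\eta\le4\kappa^3\eta D+C\delta/\eta.\tag{5}$$

Part (a) is trivial if $\delta>1$. Otherwise our choice of $\eta$ gives $R\le C\sqrt\delta$. For part (b), $\eta=1/(8\kappa^3)$ gives $2R-D\le C\delta$. ∎

### B.2 Proof of Corollary 1

(a) Following Levin (1973), list the first $N$ programs. Stop each at the time bound, and replace invalid outputs by zero. Every fixed $\pi$ is on the list once $N$ is large. Apply Theorem 2(a) with $K=N$.

(b) Probe every entry once. For a rule $A$ in the class, let
$$\hat\ell(A)=\langle c^0,A(X)\rangle-\langle(c^0+c^1)W,A(\tilde X)\rangle .$$
The rule acts entry by entry, so unbiasedness gives
$$\mathbb E\hat\ell(A)=\mathbb E\,\mathrm{cost}(A(X),B)-\mathbb E\langle c^1,B\rangle .$$

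Warren (1968) shows that $s\ge j$ polynomials of degree at most 2 in $j$ real variables have at most $(8es/j)^j$ strict sign patterns. Write $M$ as a product of two factors, so that $j=r(n+m)$. We may assume $j\le N$, since the claim is otherwise trivial. Ties are removed by lowering the thresholds slightly. The class therefore induces at most $(16eN)^j$ patterns on the $2N$ records $X_e,\tilde X_e$.

Both $\hat\ell(A)$ and $\mathrm{cost}(A(X),B)$ are averages of independent terms bounded by $2\kappa$. Symmetrization and the maximal inequality for finite classes bound their expected uniform deviations from their means by $C\sqrt{j\log N/N}$. So the minimizer of $\hat\ell$ has regret of this order against the class.

Add this minimizer to the list and apply Theorem 2(a). Since $\sqrt N\le n+m$, we have $\delta\le(n+m)\log(KN)/N$, and the bound follows. ∎

### B.3 Proof of Proposition 3

Suppose (1) uses a weight $\hat W$ with $|\hat W|\le\kappa$, which may depend on the whole snapshot being probed. Lemma 2 is unaffected. Inequality (3) gains the term $\mathbb E|\hat W-W|$ and needs no bound on $W$. Since $r_k^2\le4\kappa^2$, the first inequality in (5) gives regret at most $C\sqrt\delta+\mathbb E|\hat W-W|$.

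Let $\Gamma_\theta$ be the signed kernel in (6) below. Draw $\tilde x$ uniformly from $\{0,\dots,x\}$, and set $W_\theta=(x+1)\Gamma_\theta(x,\tilde x)$. This probe is unbiased. The map $x\mapsto\tilde x$ is binomial thinning by a uniform fraction. It does not depend on $\theta$, and it is plausible by the argument in Appendix D(c).

Binomial laws with $x$ trials and success probabilities $a,a'$ differ by at most $2x|a-a'|$ in $\ell_1$. Summing the series (6) gives
$$\|\Gamma_\theta(x,\cdot)\|_1\le C_{p_0},\qquad\|\Gamma_\theta(x,\cdot)-\Gamma_{\theta'}(x,\cdot)\|_1\le C_{p_0}(1+x)|\theta-\theta'| .$$
Choose $x_0=O_L(\log N)$ with $\mathbb P(X_e>x_0)\le1/N$ for all $e$. Let $\hat W=W_{\hat\theta(X)}\mathbf 1\{X_I\le x_0\}$. Then $\kappa=O_{L,p_0}(\log N)$, and
$$\mathbb E|\hat W-W_\theta|\le C_{p_0}\big((1+x_0)\,\mathbb E|\hat\theta-\theta|+1/N\big).\qquad∎$$

## Appendix C. Proof of Proposition 2

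We construct a prior on $y$. It suffices to prove each bound on average over this prior.

**Encoding.** Let $s=\lfloor N/2\rfloor$ and $\ell=\lfloor\log_2K\rfloor$. Group the entries into $s$ pairs, and give any leftover entry zero demand. For $\xi\in\mathbb F_2^s$, give pair $i$ the demands $(\xi_i,1-\xi_i)$.

The snapshot reveals $\xi_i$ unless the entry with unit demand is anomalous, in which case the pair reads $(0,0)$. So the set $E$ of erased bits contains each index independently with probability $p$, independently of $\xi$.

By Chebyshev's inequality, $|E|$ is within $\sqrt s$ of $ps$ with probability at least $3/4$. Cover this range by blocks of $\ell$ consecutive integers. For large $N$, there is then an integer $h\ge0$ with $h+1\ge ps/2$ and
$$\mathbb P(h<|E|\le h+\ell)\ge c\delta_0 .$$

**The code.** Draw $H\in\mathbb F_2^{h\times s}$ and $H'\in\mathbb F_2^{\ell\times s}$ uniformly. A subscript $E$ denotes restriction to the columns in $E$. Call a set $E$ with $h<|E|\le h+\ell$ *critical* if

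- the matrix formed by stacking $H_E$ and $H'_E$ is injective, and
- $\ker H_E$ contains a vector of weight at least $|E|/2$.

For a fixed $E$ of this size, the first event has probability at least $\prod_{i\ge1}(1-2^{-i})>1/4$. The kernel of $H_E$ is nontrivial because $|E|>h$.

Conditional on the first event, the law of the stacked matrix is invariant under invertible linear maps of $\mathbb F_2^E$. A uniformly chosen nonzero vector of $\ker H_E$ is therefore uniform over all nonzero vectors. It has weight at least $|E|/2$ with probability at least $1/2$.

So $E$ is critical with probability at least $1/8$ over $H,H'$. Fix $H,H'$ for which the random erased set is critical with probability at least $c\delta_0$.

**The detectors.** Draw $\xi$ uniformly from $\ker H$, and let $k^*=H'\xi$. For $k\in\mathbb F_2^\ell$, define
$$b^k=\mathbb E[B\mid X,k^*=k],\qquad\bar b=\mathbb E[B\mid X].$$
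Set $b^k=0$ if the conditioning event is impossible. Repeat detectors if needed to have exactly $K$.

Given $X$, the word $\xi$ is uniform on an affine subspace, so each bit is either determined or uniform. If $E$ is critical, at least $ps/4$ bits are uniform given $X$, while every bit is determined given $(X,k^*)$. On the corresponding entries, of which there are at least $ps/2$, we have $\bar b_e=(1+p)/2$. Given $X$, the value $b_e^{k^*}$ there equals $1$ or $p$ with equal probability.

**Squared error.** Use the detectors $b^k$. On average over the prior, every procedure has regret at least
$$\mathbb E\|\bar b-B\|^2-\mathbb E\|b^{k^*}-B\|^2=\mathbb E\|b^{k^*}-\bar b\|^2\ge\frac{ps}{2N}\Big(\frac{1-p}2\Big)^2\,\mathbb P(E\text{ is critical}).$$

**Costs.** Take $c^0=(1+p)/2$, $c^1=(1-p)/2$, and $A_k=\mathbf 1\{b^k>c^0\}$. Then
$$\mathrm{cost}(A,B)=\langle A,c^0-B\rangle+\langle c^1,B\rangle .$$
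For any procedure $A$, let $G=\mathrm{cost}(A,B)-\mathrm{cost}(A_{k^*},B)$. We have
$$\mathbb E[G\mid X]\ge\frac1N\sum_e\Big(\mathbb E[(b^{k^*}_e-c^0)_+\mid X]-(\bar b_e-c^0)_+\Big).$$
Each term is nonnegative by Jensen's inequality. If $E$ is critical, at least $ps/2$ terms equal $(1-p)/4$, so $\mathbb E[G\mid X]\ge c_1:=p(1-p)/24$. This proves (b).

**Evaluation.** Given estimates of the realized costs of the $A_k$, let $A$ be the detector with the smallest estimate. Then $G$ is at most twice the largest estimation error. Also $G\le1$, so $\mathbb P(G>c_1/2\mid X)\ge c_1/2$ whenever $E$ is critical. The largest error therefore exceeds $c_1/4$ with probability at least $c\delta_0$. This proves (a). ∎

## Appendix D. Proof of Proposition 1

In (a) and (b), we construct $\tilde X$ with the law of $X$ given $B=1$. Then $W=p$ is unbiased, and $\tilde Q_y\le Q_y/p$.

**(a)** Let there be $d$ days, and let $\Theta\le d$ be the number that survive. Put $g(t)=\mathbb P(\Theta\ge t\mid B=1)$, so that $\mathbb P(\Theta\ge t)=1-p+pg(t)$ for $t\le d$. The probe erases all days after an independent $\Theta'$ with
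$$\mathbb P(\Theta'\ge t)=\frac{g(t)}{1-p+pg(t)} .$$
This function is nonincreasing and equals 1 at $t=0$, so $\Theta'$ exists. The minimum of $\Theta$ and $\Theta'$ has survival function $g$, as required.

**(b)** Here $X\sim\mathrm{Binomial}(y,\Theta)$, where $\Theta=1$ with probability $1-p$ and $\Theta$ is uniform otherwise. Let $\tilde x\sim\mathrm{Binomial}(x,U^{1-p})$ for an independent uniform $U$. For every integer $j\ge0$,
$$\mathbb E(\Theta U^{1-p})^j=\Big(1-p+\frac p{1+j}\Big)\frac1{1+(1-p)j}=\frac1{1+j}.$$
So the overall surviving fraction is uniform, as required.

**(c)** Let $S$ be the Markov kernel of binomial thinning by a fresh copy of $\alpha$. Let $\Pi=\mathrm{Poisson}(y)$ and $\lambda=p/(1-p)<1$. Then $Q_y=(1-p)\Pi(\mathrm{Id}+\lambda S)$, so the signed kernel
$$\Gamma=\sum_{j\ge1}(-1)^{j-1}\lambda^jS^j\tag{6}$$
satisfies $Q_y\Gamma=p\,\Pi S$.

The probe draws $J$ with $\mathbb P(J=j)=(1-\lambda)\lambda^{j-1}$, thins $J$ times, and sets $W=(-1)^{J-1}p/(1-2p)$. It realizes $\Gamma$, so it is unbiased.

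The law $\tilde Q_y$ is a mixture of Poisson laws with means at most $y$. Each has mass function at most $e^y\Pi$. Hence $\tilde Q_y\le e^L\Pi\le2e^LQ_y$.

**(d)** Take $\tilde x=\max(x-1,0)$ and $W=(x/L)\mathbf 1\{x\le x_0\}$. Unbiasedness is the Poisson identity $\mathbb E[X\phi(X-1)]=y\,\mathbb E\phi(X)$. For plausibility,
$$\tilde Q_y(x)=Q_y(x+1)+Q_y(0)\mathbf 1\{x=0\}\le(L+1)Q_y(x).$$

**Finite models.** View $Q=(Q_y(x))$ and $R=(\mathbb E_y[B\mathbf 1\{X=x\}])$ as matrices with rows indexed by states.

Suppose $\nu Q=0$ implies $\nu R=0$. Then $R=Q\Gamma$ for some matrix $\Gamma$. Draw $\tilde x$ uniformly, and let $W$ be $\Gamma(x,\tilde x)$ times the number of records. This is unbiased, and it is plausible because $Q>0$.

Otherwise some $\nu$ has $\nu Q=0$ and $(\nu R)(x)\ne0$ for some $x$. The entries of $\nu$ sum to zero, so $\nu$ is proportional to $\mu-\mu'$ for probability vectors $\mu,\mu'$. Drawing the states independently from $\mu$ or from $\mu'$ gives the same law of $X$. But $N^{-1}\sum_eB_e\mathbf 1\{X_e=x\}$ converges to $(\mu R)(x)$ in the first case and to the different value $(\mu'R)(x)$ in the second. No estimator is consistent in both. ∎
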